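# Low-Rank Matrix Completion in the Wasserstein Space from One Sample per Entry

Claude

*Autonomous unpublished manuscript*

We study the recovery of a matrix of probability distributions on $\mathbb R^d$ from samples of a random subset of its entries. The *Wasserstein rank* of such a matrix is the rank of the array of optimal displacements from each column's barycenter to the entries of that column. We prove that (i) a convex nuclear-norm program completes matrices of low Wasserstein rank at the minimax rate in every dimension, although the barycenters are unknown, (ii) one sample per observed entry suffices, and (iii) for well-conditioned matrices, a short sequence of convex programs attains the rate obtained by pooling all samples in a row or column. The rates are optimal up to logarithms, and the number of samples needed per row does not suffer from the curse of dimensionality. For one-dimensional entries, the guarantees allow unknown observation probabilities that depend on the matrix itself.

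## 1. Introduction

A low-rank matrix of numbers can be recovered by convex optimization from a small fraction of its entries, each measured once with noise. Feitelberg, Choi, Agarwal and Dwivedi [1] posed the corresponding problem for a matrix of probability distributions. Each observed entry is seen through $n$ samples, and error is measured in the Wasserstein distance $W_2$. Their method, Dist-NN, averages the empirical quantile functions of similar rows.

As an example, suppose a hospital wants the joint law of each patient's blood pressure, heart rate and oxygen level under each of many drugs. A patient has taken only some of the drugs, and there may be a single reading for each. No entry of this matrix can be estimated from its own data. It is plausible, however, that each drug has a typical response distribution, and that a few traits of the patient determine how this distribution is shifted, stretched and skewed.

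The example meets three limitations identified in [1, Sec. 3, Sec. 6 and Remark 4]. There was no singular-value method for this geometry. The entries had to be one-dimensional. And with $n$ fixed, the error stayed bounded away from zero however large the matrix became.

We remove all three. Consider a well-conditioned $N\times M$ matrix of fixed Wasserstein rank whose entries are observed with probability $p$. Suppose its column barycenters have $C^\alpha$ densities and its optimal maps are $C^{1+\beta}$, where $\alpha,\beta\ge0$. Up to logarithms, the minimax squared error for $d\ge2$ and every $n\ge1$ is

$$\frac1{Mpn}+(Npn)^{-\frac{2+2\beta}{2\beta+d}}+(Npn)^{-\frac{2+2\alpha}{2\alpha+d}}.$$

For $d=1$ it is $1/(Mpn)+1/(Npn)$. We also find the rate without any conditioning assumption, with its dependence on the rank.

The method never estimates an entry on its own. The dual of the barycenter problem is convex in the transport potentials and *linear* in the distributions, and the barycenter does not appear in it. A single sample therefore gives an unbiased convex loss, to which a rank penalty can be added. The main work is to show that this loss has enough curvature, uniformly over matrices of small nuclear norm, when each function-valued entry is probed at one point.

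### 1.1. Related work

**Matrix completion.** Our use of the nuclear norm and restricted strong convexity follows [2, 3]. Our second method adapts the incoherence and spectral-gap arguments of [4], with a constraint related to the max norm [5]. For $d=1$ our loss is essentially the check loss integrated over quantile levels. In that case Thm. 1 is close to results on quantile factor models [6, 7]. Those models rely on the ordering of the real line.

**Optimal transport.** Barycenter duality is due to Agueh and Carlier [8]. Fitting transport potentials from one response per covariate is the idea of vector quantile regression [9], and Yang and Tabak [10] use barycenters to discover latent variables. Low-dimensional structure at a barycenter underlies Wasserstein principal component analysis [11, 12]. Minimax rates for one map and one density are in [13] and [14]. Our Lem. 1 adapts the stability bounds of [13, 15].

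For smooth multivariate inputs, [16] estimates a barycenter at the density estimation rate for $n$ samples, which requires $n\to\infty$. For independent random distributions on the line, the population barycenter is not identifiable with bounded $n$ [17], and [18] gives the exact error floor. Our results show that sharing row factors across columns removes such a floor.

**Matrix completion over distributions.** The closest works are [1] and Wang and Wong [19]. The latter also penalize nuclear norms and allow fixed $n$ and $d>1$. They assume that the kernel mean embeddings have low rank, which describes mixtures of a few components, and they measure error in maximum mean discrepancy. Kernel nearest neighbors [20] use that metric as well. Low Wasserstein rank is a different structure (Remark 2). Distributional synthetic controls [21] use linear relations among quantile functions, which are estimated separately.

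### 1.2. Organization and notation

Sec. 2 gives the model, Sec. 3 the estimators and Sec. 4 the guarantees. Sec. 5 discusses limitations. All proofs are in the appendix.

**Notation.** Let $\Omega=[0,1]^d$, with uniform measure $\omega$. Put

$$k=p\min(N,M),\quad \ell=\log(eNMn),\quad \bar d=\max(d,2),\quad \rho_s(m)=m^{-\frac{2+2s}{2s+\bar d}}.$$

For a function on $\Omega$, write $\|f\|=\|\nabla f\|_{L^2(\omega)}$. An array $F=(f_{ij})$ of mean-zero functions is viewed as a matrix with $N$ rows, by expanding each $f_{ij}$ in an orthonormal basis for this norm. Its nuclear norm is $\|F\|_*$, and

$$\|F\|_1=\frac{\|F\|_*}{\sqrt{NM}},\qquad \|F\|_2^2=\frac1{NM}\sum_{i,j}\|f_{ij}\|^2.$$

The array is *centered* if $\sum_if_{ij}=0$ for every $j$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta$ and the bound $R$ below, unless stated otherwise. The constants $C_0,\dots,C_3,\Lambda_0,\Gamma$ are chosen sufficiently large.

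## 2. Setup and data-generating process

### 2.1. Problem setup

Let $(\mu_{ij})$ be an $N\times M$ matrix of distributions on $\mathbb R^d$, and let $A$ be a binary mask. When $A_{ij}=1$ we observe $Y_{ij,1},\dots,Y_{ij,n}\sim\mu_{ij}$. All samples are independent of each other and of $A$. The risk of an estimate is taken over observed and unobserved entries:

$$\mathcal R=\frac1{NM}\sum_{i,j}\mathbb E\,W_2^2(\hat\mu_{ij},\mu_{ij}).$$

### 2.2. Wasserstein background

By Brenier's theorem, the optimal maps from an absolutely continuous measure are the maps $\mathrm{id}+\nabla u$ with $|x|^2/2+u$ convex. The optimal maps from an absolutely continuous barycenter to its inputs average to the identity [8].

Let $\|\sigma\|_{-1}=\sup\{\int h\,d\sigma:\|h\|\le1\}$. Probability densities on $\Omega$ that are bounded below by $1/R$ satisfy [22]

$$W_2(\nu,\nu')\lesssim\|\nu-\nu'\|_{-1}.\tag{1}$$

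### 2.3. Data-generating process

Fix $R\ge2$ and $\alpha,\beta\ge0$. Let $\mathcal P_\alpha$ be the set of probability densities $\nu$ on $\Omega$ with $1/R\le\nu\le R$ and, if $\alpha>0$, $\|\nu\|_{C^\alpha}\le R$. Let $\mathcal U_\beta$ be the set of $u\in C^{1,1}(\Omega)$ with

$$\int u\,d\omega=0,\qquad|\nabla u|\le R,\qquad R^{-1}I\preceq I+D^2u\preceq RI,\tag{2}$$

and, if $\beta>0$, $\|u\|_{C^{2+\beta}}\le R$.

**Assumption 1 (Templates and maps).** *We have $\mu_{ij}=(\mathrm{id}+\nabla u_{ij})_\#\nu_j$ with $u_{ij}\in\mathcal U_\beta$, in one of two models.*

- *Barycentric model: the templates $\nu_j\in\mathcal P_\alpha$ are unknown, and $U=(u_{ij})$ is centered.*
- *Anchored model: $\nu_j=\omega$, and $U$ need not be centered.*

The barycentric model with $\alpha=\beta=0$ holds whenever each column barycenter has a density bounded above and below on $\Omega$ and its optimal maps are uniformly bounded and bi-Lipschitz. In the anchored model with $d=1$, $\mathrm{id}+u_{ij}'$ is the quantile function of $\mu_{ij}$. The assumption with $\beta=0$ then asks only for densities bounded above and below on their own, uniformly bounded, intervals.

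**Definition 1.** The *Wasserstein rank* of $(\mu_{ij})$ is the rank of $U$. Its *Wasserstein singular values* $\sigma_1\ge\sigma_2\ge\cdots$ are those of $U/\sqrt{NM}$.

Thus the rank is at most $r$ when $u_{ij}=\sum_{l\le r}x_{il}v_{jl}$ for some numbers $x_{il}$ and functions $v_{jl}$. In the barycentric model, the rank involves no choice of kernel or reference measure.

**Assumption 2 (Missingness).** *The $A_{ij}$ are independent. In the barycentric model, $\mathbb P(A_{ij}=1)=p$. In the anchored model, these probabilities are unknown numbers in $[p,Rp]$ that may depend arbitrarily on $(\mu_{ij})$.*

## 3. Estimation method

Let $V_\Lambda$ be the tensor-product splines of maximal smoothness on the uniform grid of $\Lambda^d$ cells in $\Omega$, of a fixed degree at least $\max(\alpha,\beta)+3$. Let $H_\Lambda$ be its mean-zero subspace. Given a rank parameter $r$, take

$$\Lambda=\max\Big(\Lambda_0,\big\lceil(Npn/r)^{1/(2\beta+\bar d)}\big\rceil\Big),\qquad \tau=\ell^2\Big(\frac1{Mpn}+\frac{\Lambda^{\bar d-2}}{Npn}\Big)^{1/2}.$$

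Let $\mathcal F$ be the convex set of arrays whose entries lie in $H_\Lambda$ and satisfy (2) with $2R$ in place of $R$. In the barycentric model, arrays in $\mathcal F$ must also be centered. Define the convex loss

$$f^\star(y)=\max_{x\in\Omega}\Big\{x\cdot y-\frac{|x|^2}2-f(x)\Big\},\qquad \mathcal L(F)=\frac1{NMpn}\sum_{i,j}A_{ij}\sum_{a=1}^nf_{ij}^\star(Y_{ij,a}).$$

Every minimization below may be solved up to an additive error of $1/(NMn)$.

### 3.1. Nuclear-norm method

**Dist-Nuc:**

**(1) Fit the maps.** Let $\hat F$ minimize $\mathcal L(F)+\lambda\|F\|_1$ over $\mathcal F$, where $\lambda=C_1(\tau+\ell/\sqrt k)$.

**(2) Fit the templates.** In the anchored model, or for an empty column, set $\hat\nu_j=\omega$. Otherwise, let $\hat X_{ij,a}$ be the maximizer in $\hat f_{ij}^\star(Y_{ij,a})$, and let $\hat\zeta_j$ be the empirical measure of these points over column $j$. Put

$$\Lambda'=\max\Big(1,\big\lfloor(Npn/(C_0\ell))^{1/(2\alpha+\bar d)}\big\rfloor\Big),\qquad|\sigma|_{\Lambda'}=\sup_{f\in H_{\Lambda'},\,\|f\|\le1}\int f\,d\sigma.$$

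Call a probability measure on $\Omega$ *spread* if it gives mass at most $2R\Lambda'^{-d}$ to each cell of this grid. Let $(\zeta_j,\hat\nu_j)$ minimize the convex function

$$W_2^2(\zeta,\hat\zeta_j)+|\zeta-\nu|_{\Lambda'}^2$$

over spread $\zeta$ and $\nu\in\mathcal P_\alpha$.

**(3) Impute.** Return $\hat\mu_{ij}=(\mathrm{id}+\nabla\hat f_{ij})_\#\hat\nu_j$.

### 3.2. Localized method

For $P_i\in\mathbb R^m$ and $Q_j\in H_\Lambda^m$, write $P_i\cdot Q_j=\sum_lP_{il}Q_{jl}$ and $|Q_j|^2=\sum_l\|Q_{jl}\|^2$. Shorter vectors are padded with zeros. Given $P_i^\circ\in\mathbb R^r$ and $Q_j^\circ\in H_\Lambda^r$, let $\mathcal K(P^\circ,Q^\circ,\varepsilon)$ consist of the arrays $(P_i\cdot Q_j)$, with any $m\ge r$, such that

$$|P_i|,|Q_j|\le\Gamma,\qquad\frac1N\sum_i|P_i-P_i^\circ|^2\le\varepsilon^2,\qquad\frac1M\sum_j|Q_j-Q_j^\circ|^2\le\varepsilon^2.\tag{3}$$

This set is convex. Indeed, the array and the constraints are affine in the joint Gram matrix of the first $r$ coordinate vectors, the $P_i$, and the coefficient vectors of the $Q_j$.

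**Dist-Loc:** Put $\varepsilon_*^2=\ell^4\big[1/(Mpn)+\rho_\beta(Npn)+\rho_\alpha(Npn)\big]$, omitting the last term in the anchored model. Start from $\hat F=0$, $P^\circ=0$, $Q^\circ=0$, $\hat\nu_j=\nu_j^\circ=\omega$ and $\varepsilon=\Gamma$. While $\varepsilon\ge C_2\varepsilon_*$, repeat the following steps.

**(1) Fit the maps.** Let $\hat F$ minimize, over $\mathcal F\cap\mathcal K(P^\circ,Q^\circ,\varepsilon)$,

$$\mathcal L(F)+\frac1{NMp}\sum_{i,j}A_{ij}\int f_{ij}\,d\nu_j^\circ.$$

Stop if this set is empty.

**(2) Fit the templates** as in Dist-Nuc.

**(3) Recenter.** Let $P^\circ$ be $\sqrt N$ times the matrix of the top $r$ left singular vectors of $\hat F$. Set $Q^\circ=(P^\circ)^\top\hat F/N$ and $\nu_j^\circ=\hat\nu_j$, and halve $\varepsilon$.

Finally, impute from the last $\hat F$ and $\hat\nu_j$.

## 4. Main results

### 4.1. Error decay rate

Let $\Delta_r$ be the infimum of $\|B-U\|_2$ over arrays $B$ of rank at most $r$ with entries in $\mathcal U_\beta$, centered in the barycentric model. It vanishes when the Wasserstein rank is at most $r$. The first result is proved in App. A.

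**Theorem 1 (Rate for Dist-Nuc).** *Let Assums. 1 and 2 hold, and let $1\le r\le k$. For every $n\ge1$,*

$$\mathcal R\lesssim\Delta_r^2+\ell^4\Big[\frac rk+\rho_\beta\Big(\frac{Npn}r\Big)+\rho_\alpha(Npn)\Big].$$

*The last term is absent in the anchored model. In both models, $\mathbb E\|\hat F-U\|_2^2$ obeys the bound without that term.*

**Remark 1 (No error floor).** For fixed Wasserstein rank and $n=1$, the risk tends to zero whenever $k$ grows faster than a suitable power of $\ell$. The proof gives the same bound for the average error of the column barycenters.

**Remark 2 (Comparison with embedding rank).** The anchored matrix $\mu_{ij}=\mathrm{Unif}[a_i,a_i+1]$, with distinct $a_i$, has Wasserstein rank one. Its $N$ densities are linearly independent. For a characteristic kernel, its mean embeddings therefore have rank at least $N-1$.

### 4.2. Pooled rate for well-conditioned matrices

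The term $r/k$ does not decrease with $n$, because a low-rank matrix can hide structure in entries that are never observed. A lower bound on the singular values rules this out (App. B).

**Theorem 2 (Rate for Dist-Loc).** *Let Assums. 1 and 2 hold. Suppose the Wasserstein rank is $r$, $\sigma_r\ge\kappa>0$, and $k\ge C_3\ell$. With constants that may also depend on $r$ and $\kappa$, for every $n\ge1$,*

$$\mathcal R\lesssim\ell^4\Big[\frac1{Mpn}+\rho_\beta(Npn)+\rho_\alpha(Npn)\Big].$$

*The last term is absent in the anchored model.*

**Remark 3 (Only total sample sizes matter).** Here $Mpn$ and $Npn$ are, up to constants, the numbers of samples in a row and in a column. The row term is parametric in every dimension. In the hospital example, the cost of dimension can be paid by enrolling more patients.

### 4.3. Minimax lower bounds

Both theorems are optimal up to the factor $\ell^4$ (App. C).

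**Theorem 3 (Lower bounds).** *Let $\mathbb P(A_{ij}=1)=p$ and $k\ge4r$. In either model, with the $\rho_\alpha$ terms omitted in the anchored one, every estimator satisfies the following.*

*(a) If $p\le1/2$, then over matrices of Wasserstein rank at most $r$,*

$$\sup\mathcal R\gtrsim\frac rk+\rho_\beta\Big(\frac{Npn}r\Big)+\rho_\alpha(Npn).$$

*(b) There is $\kappa_0>0$ such that, over matrices of Wasserstein rank $r$ with $\sigma_r\ge\kappa_0$,*

$$\sup\mathcal R\gtrsim\frac1{Mpn}+\rho_\beta(Npn)+\rho_\alpha(Npn).$$

*In (b), $\kappa_0$ and the implied constant may depend on $r$.*

### 4.4. Consequences for location-scale and latent factor models

The examples of [1] have quantile functions $\langle x_i,y_j\rangle+\sigma F^{-1}$ with $x_i,y_j\in[0,1]^q$, or $a_i+b_jF^{-1}$. In the anchored model their Wasserstein ranks are at most $q+1$ and $2$. Below, $\tilde{\mathcal O}$ hides powers of $\ell$ and constants depending on the model parameters. The proof is in App. D.

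**Corollary 1.** *Let Assums. 1 and 2 hold, and choose $r$ appropriately. For every $n\ge1$:*

*(a) **Location-scale models.** In these two examples, Dist-Nuc has $\mathcal R=\tilde{\mathcal O}(1/k)$. Under the conditions of Thm. 2, Dist-Loc has $\mathcal R=\tilde{\mathcal O}(1/(kn))$.*

*(b) **Lipschitz latent factors.** Suppose $W_2(\mu_{ij},\mu_{i'j})\le L|x_i-x_{i'}|$ for unknown $x_i\in[0,1]^q$. Then Dist-Nuc has*

$$\mathcal R=\tilde{\mathcal O}\Big(k^{-\frac2{q+2}}+(Npn)^{-\frac2{q+2+(\bar d-2)/(1+\beta)}}+\rho_\alpha(Npn)\Big).$$

For comparison, with equal sample sizes the entrywise bound of [1, Cor. 1] for the models in (a) contains the terms $1/n+1/(p\sqrt M)$.

## 5. Discussion

Low-rank matrix completion by convex optimization extends to the Wasserstein space in every dimension, and it does not need repeated measurements.

Several limitations remain. The guarantees are averages over entries. They apply to each fixed entry when rows and columns are exchangeable and ties are broken symmetrically, but we prove no entrywise limit law. The maps must be bi-Lipschitz, and the templates must have a known compact support. The tuning uses the smoothness and rank parameters, and unknown observation probabilities are covered only in the anchored model. All the programs are convex, but we give no running-time analysis or experiments.

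## Appendix A. Proof of Thm. 1: Rate for Dist-Nuc

All losses are bounded. We may therefore assume $k\ge C_0\ell$ and discard events of probability $O(1/(NMn))$. "With high probability" means outside such an event.

Let $A'\le A$ be a thinning of $A$ with i.i.d. Bernoulli$(p)$ entries. In the barycentric model $A'=A$. Put $\eta=\sqrt{\ell/k}$. By Chernoff's bound, with high probability each row has at most $2RMp$ observed entries, and each column has between $Np/2$ and $2RNp$. Call such a mask *regular*. By matrix Bernstein [23, Thm. 1.6], with high probability

$$\|(A'_{ij}-p)\|_{\rm op}\lesssim\eta\,p\sqrt{NM}.\tag{4}$$

The points $X_{ij,a}=(\mathrm{id}+\nabla u_{ij})^{-1}(Y_{ij,a})$ are independent, with laws $\nu_j$. For arrays of functions, write

$$\hat{\mathbb E}[h]=\frac1{NMpn}\sum_{i,j,a}A_{ij}h_{ij}(X_{ij,a}),\qquad\bar{\mathbb E}[h]=\frac1{NMp}\sum_{i,j}A_{ij}\int h_{ij}\,d\nu_j,$$

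and $\|h\|_A^2=(NMp)^{-1}\sum A_{ij}\|h_{ij}\|^2$. Define the duality gap

$$D_{f,u}(x)=f^\star(y)+\frac{|x|^2}2+f(x)-x\cdot y,\qquad y=x+\nabla u(x),$$

and $G(F)=\hat{\mathbb E}[(D_{f_{ij},u_{ij}})]$. Then, up to a term that does not depend on $F$,

$$\mathcal L(F)=G(F)-\hat{\mathbb E}[F].\tag{5}$$

Finally, let $w_\delta(x)=\min\{|\nabla\delta(x)|,\operatorname{dist}(x,\partial\Omega)\}^2$. We use five auxiliary results, proved in Secs. A.1–A.5.

**Lemma 1 (Duality gap).** *Let $f,u$ satisfy (2) with $2R$ in place of $R$.*

*(i) We have $c\,w_{f-u}\le D_{f,u}\le R|\nabla(f-u)|^2$. The maximizer $\hat x$ in $f^\star(x+\nabla u(x))$ satisfies $|\hat x-x|^2\le4RD_{f,u}(x)$.*

*(ii) For $\nu\in\mathcal P_0$, $W_2\big((\mathrm{id}+\nabla f)_\#\nu,(\mathrm{id}+\nabla u)_\#\nu\big)\asymp\|f-u\|$.*

**Lemma 2 (Splines).** *(i) For $\Lambda\ge\Lambda_0$ there is a linear map $\Pi$ into $H_\Lambda$ such that, for $u\in\mathcal U_\beta$, $\Pi u$ satisfies (2) with $2R$, and $\|\nabla(\Pi u-u)\|_\infty\lesssim\Lambda^{-1-\beta}$.*

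*(ii) For every $\Lambda\ge1$ and $f\in H_\Lambda$, $\|f\|_\infty\lesssim\log(2\Lambda)\Lambda^{(\bar d-2)/2}\|f\|$.*

**Proposition 1 (Sampling within entries).** *Given a regular mask, with high probability every $\delta\in\mathcal F-\mathcal F$ satisfies*

$$|(\hat{\mathbb E}-\bar{\mathbb E})[\delta]|\lesssim\tau\|\delta\|_1,\qquad\|\delta\|_A^2\lesssim\hat{\mathbb E}[w_\delta]+\tau\|\delta\|_1+\tau^2.$$

**Lemma 3 (Sampling of entries).** *With high probability every $\delta\in\mathcal F-\mathcal F$ satisfies*

$$\|\delta\|_2^2\lesssim\|\delta\|_A^2+\frac\ell{\sqrt k}\|\delta\|_1+\frac{\ell^2}k.$$

**Lemma 4 (Templates).** *In the barycentric model, given a regular mask, the following holds with high probability. For every $F\in\mathcal F$, the template step applied to $F$ gives*

$$\frac1M\sum_j\|\hat\nu_j-\nu_j\|_{-1}^2\lesssim G(F)+\ell^3\rho_\alpha(Npn).$$

We now prove the theorem. Let $B^\circ$ be any array allowed in the definition of $\Delta_r$, and set $B=(b_{ij})=\Pi B^\circ$ entrywise. By linearity, $B\in\mathcal F$ and $B$ has rank at most $r$. Put $\hat b=\hat{\mathbb E}[(|\nabla(b_{ij}-u_{ij})|^2)]$. Then

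$$\mathbb E\hat b+\|B-U\|_2^2\lesssim\|B^\circ-U\|_2^2+\Lambda^{-2-2\beta}.\tag{6}$$

Lem. 1(i) gives $G(B)\le R\hat b$. Also $w_{f-b}\le2w_{f-u}+2|\nabla(b-u)|^2$. Hence Prop. 1 shows that, for every $F\in\mathcal F$,

$$\|F-B\|_A^2\lesssim G(F)+\hat b+\tau\|F-B\|_1+\tau^2.\tag{7}$$

Let $\delta=\hat F-B$ and $\tau_1=\tau+\ell/\sqrt k$. In the anchored model $\bar{\mathbb E}[\delta]=0$. In the barycentric model $\delta$ is centered, so

$$\bar{\mathbb E}[\delta]=\frac1{NMp}\sum_{i,j}(A_{ij}-p)\int\delta_{ij}\,d\nu_j.$$

The scalar matrix $(\int\delta_{ij}\,d\nu_j)$ is $\delta$ times a block-diagonal matrix, whose operator norm is bounded by Poincaré's inequality. By (4), $|\bar{\mathbb E}[\delta]|\lesssim\eta\|\delta\|_1$.

Optimality of $\hat F$, (5) and Prop. 1 now give

$$G(\hat F)\le R\hat b+C\tau_1\|\delta\|_1+\lambda(\|B\|_1-\|\hat F\|_1).$$

By (7) and Lem. 3,

$$c\|\delta\|_2^2\le\tfrac12G(\hat F)+C(\hat b+\tau_1\|\delta\|_1+\tau_1^2).$$

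Adding these, with $C_1$ large,

$$c\|\delta\|_2^2+\tfrac12G(\hat F)\le C(\hat b+\tau_1^2)+\lambda\big(\|\delta\|_1+\|B\|_1-\|B+\delta\|_1\big).$$

Let $\delta''$ be the part of $\delta$ orthogonal to both the row and column spaces of $B$, and let $\delta'=\delta-\delta''$. Then $\delta'$ has rank at most $2r$, and $\|B+\delta''\|_1=\|B\|_1+\|\delta''\|_1$. The last bracket is thus at most $2\|\delta'\|_1\le2\sqrt{2r}\|\delta\|_2$. It follows that

$$\|\delta\|_2^2+G(\hat F)\lesssim\hat b+r\tau_1^2.$$

Our choice of $\Lambda$ gives $r\tau_1^2+\Lambda^{-2-2\beta}\lesssim\ell^4[r/k+\rho_\beta(Npn/r)]$. With (6), this proves the bound on $\mathbb E\|\hat F-U\|_2^2$.

Since $\mathrm{id}+\nabla\hat f_{ij}$ is $2R$-Lipschitz, (1) gives

$$W_2(\hat\mu_{ij},\mu_{ij})\lesssim\|\hat\nu_j-\nu_j\|_{-1}+\|\hat f_{ij}-u_{ij}\|.\tag{8}$$

Lem. 4 completes the proof. $\square$

### A.1. Proof of Lem. 1: Duality gap

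We first split the squared gradient into levels. This device is also the main step in Prop. 1.

Let $|\nabla\delta|\le4R$, with $\nabla\delta$ being $2R$-Lipschitz. For a level $t\in\{4R\,2^{-l}:l\ge0\}$, put $h=t/(16R\sqrt d)\le1/4$ and $\Omega_t=[h,1-h]^d$. For $e\in\{1,\dots,d\}$, let $m_{e,t}\delta(x)$ be the average of $\partial_e\delta$ over $x+[-h,h]^d$ if $x\in\Omega_t$, and zero otherwise. Let $\chi:\mathbb R\to[0,1]$ be $4$-Lipschitz, equal to $0$ on $|z|\le1/2$ and to $1$ on $|z|\ge3/4$. Set $s_{e,t}\delta=t^2\chi(m_{e,t}\delta/t)$. We claim that

$$\|\delta\|^2\lesssim\sum_{e,t}\int s_{e,t}\delta\,d\omega,\qquad\sum_{e,t}s_{e,t}\delta(x)\lesssim w_\delta(x).\tag{9}$$

Moving each coordinate by at most $h$ changes $\nabla\delta$ by at most $t/8$. The homothety from $\Omega$ onto $\Omega_t$ is such a move, and its Jacobian is at least $2^{-d}$. It sends $\{|\partial_e\delta|\ge t\}$ into $\{|m_{e,t}\delta|\ge3t/4\}$. Therefore

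$$t^2\,\omega\{|\partial_e\delta|\ge t\}\le2^d\int s_{e,t}\delta\,d\omega.$$

Summing gives the first claim. If $s_{e,t}\delta(x)>0$, then $|\nabla\delta(x)|\ge3t/8$ and $\operatorname{dist}(x,\partial\Omega)\ge h$, so $t^2\lesssim w_\delta(x)$. Summing a geometric series gives the second.

*Part (i).* Let $\varphi=|\cdot|^2/2+f$. For any $x\in\Omega$ and $y\in\mathbb R^d$, with $g=y-\nabla\varphi(x)$,

$$f^\star(y)+\varphi(x)-x\cdot y=\max_{z\in\Omega}\{g\cdot(z-x)-E(z)\},$$

where the Taylor remainder $E(z)$ of $\varphi$ lies between $|z-x|^2/(4R)$ and $R|z-x|^2$. Thus

$$f^\star(y)+\varphi(x)-x\cdot y\le R|y-\nabla\varphi(x)|^2.\tag{10}$$

For the lower bound, move from $x$ in direction $g$ by the distance $\theta=\min\{|g|/(2R),\operatorname{dist}(x,\partial\Omega)\}$. This gives a value of at least $|g|\theta/2$. The bound on $|\hat x-x|$ follows because the objective is $1/(2R)$-strongly concave and vanishes at $z=x$.

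*Part (ii).* Coupling through a common point of law $\nu$ gives the upper bound. For the lower bound, let $(Y,Y')$ be an optimal coupling of $(\mathrm{id}+\nabla u)_\#\nu$ and $(\nabla\varphi)_\#\nu$. Put $X'=(\nabla\varphi)^{-1}(Y')\sim\nu$. Since $\mathrm{id}+\nabla u$ is optimal, $\int x\cdot(x+\nabla u)\,d\nu\ge\mathbb E[X'\cdot Y]$. By (10),

$$\int D_{f,u}\,d\nu\le\mathbb E\big[f^\star(Y)+\varphi(X')-X'\cdot Y\big]\le R\,\mathbb E|Y-Y'|^2.$$

By (i) and (9), the left side is at least $c\|f-u\|^2$. $\square$

### A.2. Proof of Lem. 2: Splines

We use three standard facts about splines on uniform grids (see [24]).

- **(S1)** There is a linear quasi-interpolant $\mathcal I$ into $V_\Lambda$ with $\|\mathcal Iu-u\|_{C^j}\lesssim\Lambda^{j-s}\|u\|_{C^s}$, for $j\in\{0,1,2\}$ and $s$ between $j$ and the degree.
- **(S2)** On each cell $S$, every $f\in V_\Lambda$ satisfies $\sup_S|\nabla f|^2\lesssim\Lambda^d\int_S|\nabla f|^2$.
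- **(S3)** The $L^2$ projection $\mathcal J$ onto $V_\Lambda$ satisfies $\|\mathcal Jh\|\lesssim\|h\|$ and $\|h-\mathcal Jh\|_{L^2}\lesssim\Lambda^{-1}\|h\|$.

*Part (i).* For $\beta>0$, apply $\mathcal I$ and subtract the mean.

For $\beta=0$, first replace $u$ by $u^h(x)=\int u((1-h)x+hz)\,\pi(z)\,dz$, where $\pi$ is a smooth density compactly supported inside $\Omega$. The matrix $I+D^2u^h$ is a convex combination of $I$ and values of $I+D^2u$. Moreover $\|\nabla(u^h-u)\|_\infty\lesssim h$ and $\|u^h\|_{C^3}\lesssim1/h$. Take $h=C/\Lambda$ with $C$ large. By (S1), applying $\mathcal I$ then changes the Hessian by at most $1/(2R)$ and the gradient by $O(1/\Lambda)$.

*Part (ii).* Join $\Omega$ to the cell containing $x$ by $O(\log2\Lambda)$ nested cubes, with consecutive side ratios at most $2$. By Poincaré's inequality, consecutive averages of $f$ at side length $h\ge1/\Lambda$ differ by at most $Ch^{1-d/2}\|f\|$. By (S2), $f(x)$ differs from the last average by at most $C\Lambda^{d/2-1}\|f\|$. The first average is zero. $\square$

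### A.3. Proof of Prop. 1: Sampling within entries

**Lemma 5.** *Let $\xi_a$ be independent random vectors in a finite-dimensional Hilbert space $H$, each attached to an entry $(i_a,j_a)$. Suppose that $|\xi_a|^2\le V$, and that for all $i,j$ and unit vectors $h$,*

$$\sum_{a:i_a=i}\mathbb E|\xi_a|^2\le V,\qquad\sum_{a:j_a=j}\mathbb E\langle\xi_a,h\rangle^2\le V.$$

*Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, let $b>0$, and let $q\ge1+\log(N+M\dim H)$. With probability at least $1-e^{-q}$,*

$$\sup_{\|\delta\|_*\le b}\Big|\sum_a\big[\phi(\langle\xi_a,\delta_{i_aj_a}\rangle)-\mathbb E\phi(\langle\xi_a,\delta_{i_aj_a}\rangle)\big]\Big|\lesssim qb\sqrt V.$$

*Proof.* Let $Z_a$ be the array with $\xi_a$ in position $(i_a,j_a)$ and zeros elsewhere, and let $\epsilon_a$ be independent random signs. Symmetrization and contraction [25, Lem. 6.3 and Thm. 4.12] bound the $L^q$ norm of the supremum by $4b$ times that of $\|\sum\epsilon_aZ_a\|_{\rm op}$. The hypotheses bound $\|Z_a\|_{\rm op}^2$, $\|\sum\mathbb EZ_aZ_a^\top\|_{\rm op}$ and $\|\sum\mathbb EZ_a^\top Z_a\|_{\rm op}$ by $V$. Integrating the matrix Bernstein tail bounds the latter $L^q$ norm by $Cq\sqrt V$. Markov's inequality finishes the proof. $\square$

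We apply the lemma in $H_\Lambda$ with $q=C\ell$. This is allowed because $\dim H_\Lambda\lesssim Npn$.

For the first inequality of Prop. 1, let $\xi$ represent evaluation at $X_{ij,a}$, and let $\phi$ be the identity. Lem. 2(ii) gives $|\xi|^2\lesssim\ell^2\Lambda^{\bar d-2}$. Poincaré's inequality gives $\mathbb E\langle\xi,h\rangle^2\lesssim\|h\|^2$. As the mask is regular, we can take $V=Cpn(M\ell^2\Lambda^{\bar d-2}+N)$. Dividing by $NMpn$ and using homogeneity proves the claim.

For the second inequality, fix $e,t$, and let $\xi$ represent the functional $f\mapsto m_{e,t}f(X_{ij,a})$. Cauchy–Schwarz and (S2) give $|\xi|^2\lesssim\min(t^{-d},\Lambda^d)$. Jensen's inequality and Fubini's theorem give $\mathbb E\langle\xi,h\rangle^2\le R\|h\|^2$. So we can take

$$V_t=Cpn\big(M\min(t^{-d},\Lambda^d)+N\big).$$

The function $z\mapsto t^2\chi(z/t)$ is $4t$-Lipschitz, and

$$t^2\min(t^{-d},\Lambda^d)\lesssim\Lambda^{\bar d-2}.$$

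This is why we use levels: evaluating gradients directly would cost $\Lambda^d$ and give a suboptimal rate.

Apply Lem. 5 for all $e$, all levels $t\ge1/(NMn)$, and all dyadic $b$ between $1$ and $CNM$. There are $O(\ell^2)$ choices, and the largest $b$ covers $\mathcal F-\mathcal F$. With high probability, simultaneously for these $e,t$ and all $\delta\in\mathcal F-\mathcal F$,

$$|(\hat{\mathbb E}-\bar{\mathbb E})[s_{e,t}\delta]|\lesssim\frac{\ell\,t\sqrt{V_t}\,(\|\delta\|_*+1)}{NMpn}\lesssim\frac\tau\ell\Big(\|\delta\|_1+\frac1{\sqrt{NM}}\Big).$$

Including also the $O(\ell)$ dyadic $b$ between $1/(NMn)$ and $1$ replaces the last term $1/\sqrt{NM}$ by $1/(NMn)\le\tau$.

Now sum over the $O(\ell)$ pairs $(e,t)$. The omitted levels contribute $O(\tau^2)$ to $\sum_{e,t}\bar{\mathbb E}[s_{e,t}\delta]$. Since $\nu_j\ge1/R$, the two parts of (9) give the result. $\square$

### A.4. Proof of Lem. 3: Sampling of entries

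We reduce to scalar matrices by a Gaussian projection, which avoids any dependence on $\Lambda$.

Let $\phi(z)=\min(z^2,1)/2$. Apply Lem. 5 with $H=\mathbb R$, $\xi=A'_{ij}$, $V=p(N+M)$ and dyadic $b\in[1,2NM]$. With high probability, every real matrix $S$ satisfies

$$p\sum\phi(S_{ij})\le\sum A'_{ij}\phi(S_{ij})+C\ell\sqrt{p(N+M)}\,(\|S\|_*+1).$$

For $\|S\|_*>NM$ this is trivial.

Take $S_{ij}=\langle\delta_{ij},g\rangle$, with $g$ standard Gaussian in $H_\Lambda$, and average over $g$. Since $\|\delta_{ij}\|\le4R$, we have $\mathbb E_g\phi(S_{ij})\asymp\|\delta_{ij}\|^2$. If $\delta$ has rank one, Jensen's inequality gives $\mathbb E_g\|S\|_*\le\|\delta\|_*$. The singular value decomposition extends this to every $\delta$. Divide by $NMp$ and use $A'\le A$. $\square$

### A.5. Proof of Lem. 4: Templates

We first claim that spread measures satisfy

$$|\zeta-\zeta'|_{\Lambda'}\lesssim W_2(\zeta,\zeta').\tag{11}$$

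Fix $f\in H_{\Lambda'}$. Let $g$ equal $\sup_S|\nabla f|$ on each cell $S$ and zero off $\Omega$. Let $\mathcal Mg$ be its Hardy–Littlewood maximal function. The pointwise Sobolev inequality [26] gives

$$|f(x)-f(y)|\lesssim|x-y|\big(\mathcal Mg(x)+\mathcal Mg(y)\big).$$

For $x,x'$ in the same cell, $\mathcal Mg(x)\lesssim\mathcal Mg(x')$. Indeed, a ball about $x$ of radius at least $1/\Lambda'$ lies in a comparable ball about $x'$. The average over a smaller ball is at most the value of $g$ on some nearby cell, which is $O(\mathcal Mg(x'))$.

For spread $\zeta$, the maximal theorem and (S2) therefore give

$$\int(\mathcal Mg)^2d\zeta\lesssim\int(\mathcal Mg)^2d\omega\lesssim\|f\|^2.$$

Integrating the pointwise inequality over an optimal coupling proves (11).

Let $\zeta_j^0$ be the empirical measure of the true points $X_{ij,a}$ in column $j$. There are at least $Npn/2$ of them. By Chernoff's bound and the choice of $\Lambda'$, every $\zeta_j^0$ is spread with high probability. Hoeffding's inequality in Hilbert space and Lem. 2(ii) give, with high probability and for all $j$,

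$$|\zeta_j^0-\nu_j|_{\Lambda'}^2\lesssim\ell^3\Lambda'^{\,\bar d-2}/(Npn)\lesssim\ell^3\rho_\alpha(Npn).$$

These events do not involve $F$. Put $e_j^2=W_2^2(\zeta_j^0,\hat\zeta_j)+|\zeta_j^0-\nu_j|_{\Lambda'}^2$. The pair $(\zeta_j^0,\nu_j)$ is feasible, so $W_2(\zeta_j,\zeta_j^0)\le2e_j$ and $|\zeta_j-\hat\nu_j|_{\Lambda'}\le e_j$. By (11), $\sigma=\hat\nu_j-\nu_j$ satisfies $|\sigma|_{\Lambda'}\lesssim e_j$.

For $\|h\|\le1$, (S1) and (S3) at resolution $\Lambda'$ give

$$\int h\sigma=\int(\mathcal Jh)\sigma+\int(h-\mathcal Jh)(\sigma-\mathcal J\sigma)\lesssim e_j+\Lambda'^{-1-\alpha}.$$

When $\alpha=0$, this uses only that $\sigma$ is bounded. We have $\Lambda'^{-2-2\alpha}\lesssim\ell\rho_\alpha(Npn)$. Finally, matching $X_{ij,a}$ with $\hat X_{ij,a}$ and using Lem. 1(i) gives $M^{-1}\sum_jW_2^2(\zeta_j^0,\hat\zeta_j)\le8R\,G(F)$. $\square$

## Appendix B. Proof of Thm. 2: Rate for Dist-Loc

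Constants may now depend on $r$ and $\kappa$. Let $B=\Pi U\in\mathcal F$. On a regular mask, $\hat b\lesssim\Lambda^{-2-2\beta}\lesssim\varepsilon_*^2$. Also $\|B-U\|_2\lesssim\varepsilon_*$ and $\tau\lesssim\varepsilon_*$.

For $\Lambda_0$ large, $B/\sqrt{NM}$ has rank $r$, and its $r$th singular value is at least $\kappa/2$. Write $b_{ij}=P_i^*\cdot Q_j^*$ with $(P^*)^\top P^*=NI_r$ and $Q^*=(P^*)^\top B/N$. Then $|P_i^*|\le4R/\kappa$ and $|Q_j^*|\le2R$. The factorization is unique up to an orthogonal change of basis in $\mathbb R^r$.

Let $\Sigma_j$ be the $r\times r$ Gram matrix of $Q_j^*$. By Bernstein's inequality, with high probability and for all $i,j$,

$$\Big\|\sum_j(A'_{ij}-p)\Sigma_j\Big\|_{\rm op}\lesssim\eta Mp,\qquad\Big\|\sum_i(A'_{ij}-p)P_i^*P_i^{*\top}\Big\|_{\rm op}+\Big|\sum_i(A'_{ij}-p)P_i^*\Big|\lesssim\eta Np.\tag{12}$$

These bounds do not depend on the basis. Assume that the mask is regular and that (4), (12), Prop. 1 and Lem. 4 hold. The rest of the argument is deterministic.

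We show by induction that each round starts with the following property:

> Some choice of $(P^*,Q^*)$ satisfies (3), and $M^{-1}\sum_j\|\nu_j^\circ-\nu_j\|_{-1}^2\le\varepsilon^2$.

This holds initially if $\Gamma$ is large. Suppose it holds in some round, so that $B$ is feasible. Write $\hat f_{ij}=P_i\cdot Q_j$ as in (3), and set $a_i=P_i-P_i^*$ and $z_j=Q_j-Q_j^*$. Both families are bounded by $2\Gamma$ and have root mean square at most $2\varepsilon$. For $\delta=\hat F-B$,

$$\delta_{ij}=a_i\cdot Q_j+P_i^*\cdot z_j=a_i\cdot Q_j^*+P_i^*\cdot z_j+a_i\cdot z_j.\tag{13}$$

The first form shows that $\|\delta\|_1\le4\Gamma\varepsilon$.

**The mask.** By (4), vectors $x_i,y_j$ in any Hilbert space satisfy

$$\frac1{NMp}\Big|\sum_{i,j}(A'_{ij}-p)\langle x_i,y_j\rangle\Big|\lesssim\eta\Big(\frac1N\sum_i|x_i|^2\Big)^{1/2}\Big(\frac1M\sum_j|y_j|^2\Big)^{1/2}.\tag{14}$$

Expand $\|\delta_{ij}\|^2$ using the second form in (13), and sum against $(A'_{ij}-p)/(NMp)$. By (12), the terms $\|a_i\cdot Q_j^*\|^2$ and $\|P_i^*\cdot z_j\|^2$ contribute $O(\eta\varepsilon^2)$.

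Every other term contains both an $a_i$ and a $z_j$. It has the form $\langle x_i,y_j\rangle$, where $x_i$ is the tensor product of its two row factors and $y_j$ is the matrix of inner products of its two column factors. Here $|x_i|\lesssim|a_i|$ and $|y_j|\lesssim|z_j|$. By (14), these terms also contribute $O(\eta\varepsilon^2)$. Thus

$$\|\delta\|_2^2\le\|\delta\|_A^2+C\eta\varepsilon^2.\tag{15}$$

**The templates.** Put

$$T=\frac1{NMp}\sum_{i,j}A_{ij}\int\delta_{ij}\,d(\nu_j-\nu_j^\circ).$$

This vanishes in the anchored model. In the barycentric model, centering lets us replace $A_{ij}$ by $A_{ij}-p$. Use the first form in (13). The part containing $a_i\cdot Q_j$ is $O(\eta\varepsilon^2)$ by (14) and the induction hypothesis. By (12), the other part is at most

$$\frac{C\eta}M\sum_j|z_j|\,\|\nu_j-\nu_j^\circ\|_{-1}\lesssim\eta\varepsilon^2.$$

**Contraction.** Optimality and (5) give $G(\hat F)\le G(B)+(\hat{\mathbb E}-\bar{\mathbb E})[\delta]+T$. Combining this with Prop. 1, (7), (15) and Lem. 4,

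$$\|\delta\|_2^2+\frac1M\sum_j\|\hat\nu_j-\nu_j\|_{-1}^2\lesssim\eta\varepsilon^2+\varepsilon_*\varepsilon+\varepsilon_*^2.\tag{16}$$

Let $P^\circ,Q^\circ$ now denote the updated factors. Their product is a best rank-$r$ approximation of $\hat F$, so it lies within $2\|\delta\|_2$ of $B$. The component of $B$ orthogonal to the columns of $P^\circ$ therefore has norm at most $2\|\delta\|_2$. Hence the sines of the principal angles between the ranges of $P^*$ and $P^\circ$ have Euclidean norm at most $4\|\delta\|_2/\kappa$. After a change of basis, $\|P^*-P^\circ\|_F\lesssim\sqrt N\|\delta\|_2$. The identity

$$N(Q^*-Q^\circ)=(P^*-P^\circ)^\top B-(P^\circ)^\top\delta$$

then gives $\|Q^*-Q^\circ\|_F\lesssim\sqrt M\|\delta\|_2$.

We have $\eta\le C_3^{-1/2}$ and $\varepsilon_*\le\varepsilon/C_2$. For $C_2$ and $C_3$ large, (16) therefore establishes the induction hypothesis with $\varepsilon/2$.

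In the last round $\varepsilon<2C_2\varepsilon_*$, so (16) and (8) give $\mathcal R\lesssim\varepsilon_*^2$. If no round is run, then $\varepsilon_*\gtrsim1$ and the bound is trivial. $\square$

## Appendix C. Proof of Thm. 3: Lower bounds

We bound each term separately. In every family below, $\mu_{ij}=(\mathrm{id}+\nabla v_{ij})_\#\omega$, where $v_{ij}$ is a fixed function plus a signed sum of orthogonal functions. Replace $\hat\mu_{ij}$ by the nearest candidate for that entry. By Lem. 1(ii), its potential satisfies $\|\hat v_{ij}-v_{ij}\|\lesssim W_2(\hat\mu_{ij},\mu_{ij})$.

Suppose that flipping any one sign changes the law of the data by at most $15/16$ in total variation. Assouad's lemma [27], applied to each entry under uniformly random signs, then bounds the worst-case risk below by a constant times the average squared norm of the signed sums.

**Building blocks.** Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero. For small $|\theta|$, the density $\pi_\theta$ of $(\mathrm{id}+\theta\nabla\psi)_\#\omega$ is smooth in $(\theta,x)$ and equals $1$ near $\partial\Omega$. Thus $\pi_\theta-1=O(\theta)$ in every $C^s$, and $\mathrm{KL}(\pi_\theta,\pi_{\theta'})\lesssim(\theta-\theta')^2$.

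Given $s\ge0$ and $m\ge1$, let $h=1/\lfloor m^{1/(2s+d)}\rfloor$ if $d\ge2$, and $h=1$ if $d=1$. Put $\theta=c(mh^d)^{-1/2}\le ch^s$. With $x_S$ the lower corner of a cell $S$ of side $h$, define

$$v^{s,m}_\epsilon(x)=\theta h^2\sum_S\epsilon_S\,\psi\big((x-x_S)/h\big),\qquad\epsilon_S=\pm1.$$

For small $c$, this function lies in $\mathcal U_s$ and its pushforward density lies in $\mathcal P_s$. Its squared norm is of order $\theta^2h^2\asymp\rho_s(m)$. Flipping one sign costs $O(\theta^2h^d)=O(c^2/m)$ in Kullback–Leibler divergence per sample.

We group rows into pairs and give paired rows opposite potentials $u_{ij}$, so that all arrays are centered. Unused rows and unspecified entries have potential zero. For the first three families, form $r$ groups of $\lfloor N/(2r)\rfloor$ pairs. These cover at least half of the rows.

**Maps.** In each of the last $\lceil M/2\rceil$ columns, assign to each group its own copy of $v_\epsilon^{\beta,Npn/r}$. The rank is at most $r$. Each sign affects at most $Npn/r$ samples in expectation, so its total divergence is $O(c^2)$. Pinsker's inequality gives the term $\rho_\beta(Npn/r)$.

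**Templates.** In the same columns, take $u_{ij}=0$ and $\nu_j=(\mathrm{id}+\nabla v_\epsilon^{\alpha,Npn})_\#\omega$, with separate signs for each column. This gives $\rho_\alpha(Npn)$ in the barycentric model.

For (b), fix small nonzero bumps $\psi_1,\dots,\psi_r$ of the same kind as $\psi$, with disjoint supports. In both families above, assign $\psi_g$ to group $g$ in the remaining columns. The rank is then exactly $r$, and these columns ensure $\sigma_r\ge\kappa_0$.

**Rows, for (b).** In every column, assign the potential $(1+c\,\epsilon_i(Mpn)^{-1/2})\psi_g$ to pair $i$ of group $g$. Again the rank is $r$ and $\sigma_r\ge\kappa_0$. Each sign has total divergence $O(c^2)$. This gives $1/(Mpn)$.

**Unobserved blocks, for (a).** Let $b=\lfloor1/p\rfloor$. If $M\le N$, choose $r$ disjoint blocks of $b$ columns. Assign $\pm c\psi$ with one sign for each pair of rows and each block. If $N<M$, choose $r$ disjoint blocks of $b$ pairs of rows, with one sign for each column and each block. The blocks fit because $k\ge4r$, and the rank is at most $r$.

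Each sign affects $2b$ entries. All of them are unobserved with probability $(1-p)^{2b}\ge1/16$, so the total variation condition holds for every $n$. The signed entries form a fraction of order $r/k$ of the matrix. This gives the term $r/k$. $\square$

## Appendix D. Proof of Cor. 1

Since losses are bounded, we may assume that $k$ exceeds a large constant. Part (a) follows from Thms. 1 and 2, because $\rho_\beta(m)=1/m$ when $d=1$.

For (b), Lem. 1(ii) gives $\|u_{ij}-u_{i'j}\|\lesssim L|x_i-x_{i'}|$. Let $\gamma^2\le1$ be the larger of the first two terms in the claimed rate. Partition $[0,1]^q$ into $r=\lfloor1/\gamma\rfloor^q\le k$ equal cubes. Replace each row of $U$ by the average of the rows whose latent vectors lie in the same cube. This preserves centering and membership in the convex set $\mathcal U_\beta$, so $\Delta_r\lesssim L\sqrt q\,\gamma$. The definition of $\gamma$ gives $r/k\le\gamma^2$ and $\rho_\beta(Npn/r)\le\gamma^2$. Apply Thm. 1. $\square$
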